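\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[proposition]
\newtheorem{lemma}{Lemma}
\newcommand{\kmin}{\underline{\kappa}}
\newcommand{\kmax}{\overline{\kappa}}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\begin{document}
\title{A Randomized Admission Control Mechanism for Electric Vehicle
Reservations Without the Small-Demand Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider immediate and irrevocable reservations for electric vehicles (EVs)
at facilities with multi-cable chargers, solar generation and a limited grid
connection. The logarithmic welfare guarantee of Tucker and Alizadeh for this
problem requires each vehicle to take a small share of every resource. We
remove this requirement using randomization against an oblivious adversary. We
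assume that users accept any schedule within their stay, and that valuations
lie in a known range of ratio $\theta$ and are at least twice the peak grid
cost of the requested energy. Let $H$ bound the number of energy units one
vehicle can receive during a stay. For any numbers of chargers and cables and
any request sizes, we obtain the competitive ratio $O(\log(\theta H)\log H)$.
If the usable supply varies over time by a bounded factor, the ratio improves
to $O(\log(\theta H)\log\log H)$, and to $O(\log(\theta H))$ if requests also
have constant slack. The last bound is optimal in order. On fixed hardware,
the ratio of every deterministic mechanism grows at least polynomially in
$\theta$.
\end{abstract}

\section*{Notation}
\noindent
\begin{tabular}{@{}ll@{}}
$M,\ C$ & Chargers at a facility, cables per charger\\
$E,\ r$ & Energy limit per slot of a charger, of a vehicle\\
$s(t),\ G(t)$ & Solar energy and grid limit in slot $t$\\
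$\pi(t),\ \bar\pi$ & Grid price in slot $t$, its maximum over $t$\\
$h_n,\ v_{nl}$ & Energy request, valuation at facility $l$\\
$W_n$ & Window of user $n$, an interval of cells\\
$k$ & Vehicles one charger may serve in a cell\\
$\kappa(i)$ & Vehicles the facility may serve in cell $i$\\
$\theta,\ H$ & Valuation ratio, bound on $|W_n|$\\
$D,\ \Lambda$ & $\log H$ and $\lceil\log(\theta H)\rceil$ (base $2$)\\
$\sigma,\ \eta$ & Supply swing, slack of the requests\\
$c_a(i),\ p_a(i)$ & Capacity and price of cell $i$ in ledger $a$\\
$P_n$ & Price of the offer booked for user $n$
\end{tabular}

\section{Introduction}

A shared EV charger has a handful of cables and often powers a single vehicle
at a time. One reservation therefore holds a sizable share of the cables for a
whole stay, and all of the charger's output for part of it. Admission control
matters most when equipment is scarce in this way, so its guarantees should
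cover this case.

Tucker and Alizadeh \cite{TA} formulate the reservation problem for such
electric vehicle supply equipment (EVSE). Building on \cite{Zhang}, their
Proposition~1 gives the competitive ratio
\begin{equation}\label{eq:alpha1}
\alpha_1=2\max_{l,t}\ln\frac{2R\,(U_g-\pi_l(t))}{L_g-\pi_l(t)},
\end{equation}
where $R$ counts the resources of all facilities and $L_g,U_g$ are normalized
bounds on the value of energy. The result assumes that individual demands are
small relative to all capacities. The chargers simulated in the same paper
typically have four cables, so the assumption is a real restriction.

Later work has sharpened guarantees of this kind, again for small or divisible
demands. Paper \cite{Tan} finds optimal ratios for one resource with convex
cost and infinitesimal requests, and \cite{Sang} studies fractional allocation
with convex costs. Fractional EV charging is treated in \cite{Sun20}. Paper
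\cite{Sun22} obtains an order-optimal ratio for items with departures whose
sizes are at most an inverse-logarithmic share of capacity, and \cite{CWZZ}
gives a logarithmic ratio for reusable resources of large capacity. Closest in
application is \cite{Bost}, which prices and schedules EVs with an
order-optimal logarithmic ratio. It assumes infinitesimal charging rates and a
charger for every vehicle.

For arbitrary bundles the assumption cannot be dropped: at unit capacity, even
randomized algorithms lose a factor polynomial in the number of resources
\cite{BFL}. Rigid intervals are an exception. Random classification gives
polylogarithmic ratios for them \cite{ABFR}. The authors of \cite{LMPR} filter
requests deterministically and then select among the survivors at random, and
\cite{CMT} uses online interval coloring \cite{KT} to pass from large capacity
to unit capacity. We borrow both ideas. An EV request is not rigid, however.
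One EVSE with enough cables can serve nested stays of $2,4,\dots,H$ slots that
each charge for half of their duration, so treating stays as solid blocks
loses a factor $\log H$. For flexible jobs, deciding on arrival rules out
ratios that depend on slack alone \cite{CEMSS}, and paper \cite{Azar} relies
on slack and on delayed decisions.

This paper gives a randomized mechanism for the problem of \cite{TA} with no
condition on request sizes or on the numbers of EVSEs and cables. Throughout,
the adversary is oblivious, any schedule within a stay is acceptable, and
valuations are bounded and at least twice the peak grid cost of the request.
The contributions are the following.
\begin{enumerate}
\item If the usable supply varies over time by a factor $\sigma$, the ratio is
$O(\sigma\epsilon^{-1}(\log\theta+\log^{1+\epsilon}H))$ for any
$\epsilon\in(0,1]$, and in particular $O(\sigma\log(\theta H)\log\log H)$.
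Requests may have no slack at all. The main new tool is a rounding rule that
ranks requests by price and length with a random slope.
\item If every request leaves a fraction $\eta$ of its deliverable energy
unused, the ratio is $O(\sigma\eta^{-1}\log(\theta H))$.
\item For every positive supply profile, the ratio is
$O(\log(\theta H)\log H)$.
\item If the grid alone can power one vehicle, the first two guarantees need no
solar forecast, with $\sigma$ measured against the grid limit.
\end{enumerate}
Standard lower bounds, proved here for completeness, show that randomization
is necessary and that no ratio $o(\log(\theta H))$ is possible. For constant
$\sigma$ and $\eta$ the second bound is thus optimal in order, and for
constant $\sigma$ the first is within $O(\log\log H)$ of optimal. To our
knowledge, these are the first polylogarithmic guarantees for this problem
without small demands. Our constants are large, and we do not claim to improve
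the constant in \eqref{eq:alpha1} where that bound applies.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:mech} builds the
mechanism and proves its guarantees, and Section~\ref{sec:lower} gives the
lower bounds.

\section{System Model}\label{sec:model}

\subsection{Facilities and Users}

We omit the facility index $l$ when one facility is under discussion. A
facility has $M$ EVSEs with $C$ cables each. Energy is counted in integer
units. In one time slot, an EVSE delivers at most $E$ units, a vehicle
receives at most $r\le E$ units, and the facility draws at most
$s(t)+G(t)\ge1$ units. Drawing $y$ units costs $\pi(t)(y-s(t))^+$, where
$0\le\pi(t)\le\bar\pi$. The case $r=E=1$ describes chargers that power one
vehicle at a time. All these data are known in advance, except in
Proposition~\ref{prop:solar}.

User $n$ reports a stay $[t_n^-,t_n^+]$, an energy request $h_n\ge1$, and a
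valuation $v_{nl}$ for each facility she finds acceptable. Since reservations
can be made ahead of time, stays may be reported in any order. The system must
at once either reject her or fix a facility, an EVSE and a schedule. A
schedule is any choice of $e_n(t)\in\{0,\dots,r\}$, supported on the stay,
with sum $h_n$. The vehicle holds one cable of its EVSE for the whole stay,
and no decision is ever revised. We make two assumptions on valuations:
\begin{itemize}
\item[(A1)] All valuations lie in a known range of ratio $\theta$. We scale
money so that $v_{nl}\in[4,4\theta]$.
\item[(A2)] $v_{nl}\ge2\bar\pi_lh_n$.
\end{itemize}
Assumption (A2) is weaker than the condition $L_g>\pi_l(t)$ implicit in
\eqref{eq:alpha1}, because \cite{TA} defines $L_g=\min v_{nl}/(Rh_n)$ with
$R\ge3$.

\subsection{Offline Benchmark}

The welfare of a feasible allocation is the total valuation of the admitted
users minus the electricity cost. Let $\OPT$ be its maximum when all requests
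are known. A randomized mechanism is $\alpha$-competitive if its allocation is
always feasible and its expected welfare is at least $\OPT/\alpha$ on every
fixed request sequence.

Fix an optimal allocation and let $\mathcal N^*$ be its set of users. For
$\mathcal N'\subseteq\mathcal N^*$, let $v(\mathcal N')$ be the sum of their
valuations at their assigned facilities. Then $\OPT\le v(\mathcal N^*)$.
Define net values $w_{nl}=v_{nl}-\bar\pi_lh_n$. The welfare of any feasible
allocation is at least its total net value, and (A1)--(A2) give
\begin{equation}\label{eq:net}
w_{nl}-1\ge v_{nl}/4 .
\end{equation}

\subsection{Cells and Windows}

Split slot $t$ into $b(t)=\min\{r,s(t)+G(t)\}$ \emph{cells}, and number the
cells of a facility by consecutive integers in time order. The \emph{window}
$W_n$ is the interval of cells in user $n$'s stay. Any $h_n$ cells of $W_n$
define a schedule, with one unit of energy per cell. A facility with
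$|W_n|<h_n$ cannot serve her and is ignored. For a cell $i$ of slot $t$, put
\begin{align*}
k&=\min\{C,\lfloor E/r\rfloor\},\\
\kappa(i)&=\min\{Mk,\lfloor(s(t)+G(t))/b(t)\rfloor\}.
\end{align*}
Both are positive integers. All energy limits hold if each cell $i$ is used by
at most $k$ vehicles per EVSE and at most $\kappa(i)$ vehicles in total. Our
mechanism maintains these two conditions.

In the other direction, consider the users that the optimum assigns to one
facility, and set $z_n(i)=e_n(t)/b(t)$ for each cell $i$ of slot $t$. Writing
$f(A)=\sum_{i\in A}f(i)$ for any function $f$ on cells, we have
\begin{equation}\label{eq:z}
0\le z_n\le1,\quad z_n(W_n)=h_n,\quad \sum_n z_n(i)\le2\kappa(i).
\end{equation}
For the last inequality, the sum is at most $(s(t)+G(t))/b(t)$. One EVSE
contributes at most $C$ to it. It also contributes at most $E/r$ if $b(t)=r$,
and at most $1$ otherwise. Now use $y\le2\lfloor y\rfloor$ for $y\ge1$.

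Let $H\ge4$ be a known bound on all $|W_n|$. Any number at least $r$ times the
longest stay will do. Let $\kmin$ and $\kmax$ be the extreme values of
$\kappa$ at a facility, and define
\[
\sigma=\max_l\ \kmax_l/\kmin_l,\qquad \nu=\min_l\ \min\{k_l,\kmin_l\}.
\]
We call $\sigma$ the \emph{swing}. It equals $1$ if supply is constant, or if
it always suffices to run all EVSEs at full output. Small demands correspond
to large $\nu$. Finally, a request has \emph{slack} $\eta$ at a facility if
$h_n\le(1-\eta)|W_n|$ there.

\section{Randomized Allocation Mechanism}\label{sec:mech}

Each arrival passes through two steps. A deterministic pricing step decides
whether to \emph{book} her. Bookings are internal records and may exceed
capacity by a factor $\Lambda$. A randomized step then decides at once whether
a booked user is \emph{admitted}. The second step never affects the first, so
the sequence of bookings does not depend on its random choices.

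\subsection{Online Prices}

Each facility keeps several \emph{ledgers}. Ledger $a$ assigns to every cell a
positive integer capacity $c_a(i)$ and a price $p_a(i)$, initially zero. We
extend ledgers to all integers by adding fictitious cells, which lie in no
window and have the ledger's smallest capacity.

An \emph{offer} to a user with window $W$ at a facility consists of two
\emph{claims} $(a,A_a)$ on distinct ledgers of that facility, with
$A_a\subseteq W$. Its price is
\begin{equation}\label{eq:price}
P=1+\sum_a p_a(A_a).
\end{equation}
Let $3W$ be $W$ extended by $|W|$ cells on each side. When the offer is
booked, its two ledgers are updated by
\begin{equation}\label{eq:update}
p_a(i)\leftarrow p_a(i)+
\frac{p_a(i)\mathbf 1_{A_a}(i)+\frac{16P}{|W|}\mathbf 1_{3W}(i)}{c_a(i)} .
\end{equation}
This is the exponential pricing of \cite{AAP,BN}, except that a booking also
spreads its price over neighboring cells that it does not claim.

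A \emph{procedure} is a choice of ledgers, offers and admission rule for
Algorithm~\ref{alg}. The mechanism picks one of at most three procedures
uniformly at random before the first arrival.

\begin{algorithm}[t]
\caption{\textsc{BookAndDraw}}\label{alg}
\begin{algorithmic}[1]
\STATE Set all prices to zero and sample the randomness of the admission rule.
\FOR{each arriving user $n$}
\STATE Find the offer maximizing $w_{nl}-P$ over her facilities.
\IF{an offer exists and this maximum is positive}
\STATE Book it, set $P_n=P$, and apply \eqref{eq:update}.
\STATE If the admission rule accepts, reserve the EVSE and cells it selects
and collect $\bar\pi_lh_n+P_n$.
\ENDIF
\STATE Reject $n$ if nothing was reserved.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\Phi(p)=\sum_{a,i}c_a(i)p_a(i)$, summed over all facilities. A procedure
has \emph{congestion} $\gamma\ge1$ on $\mathcal N'\subseteq\mathcal N^*$ if
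the following holds for all finitely supported prices $p\ge0$: the users in
$\mathcal N'$ have offers, one each at their optimal facilities, whose claims
cost at most $\gamma\Phi(p)$ in total.

\begin{lemma}\label{lem:book}
(i) At most $\Lambda c_a(i)$ bookings claim cell $i$ of ledger $a$.
(ii) If a procedure has congestion $\gamma$ on $\mathcal N'$, is always
feasible, and admits each booking with probability at least $\beta$, then its
expected welfare is at least $\beta\,v(\mathcal N')/(388\gamma)$.
\end{lemma}

\begin{proof}
Write $c=c_a(i)$ and let $y>0$. A booking with $P/|W|\ge y$ that claims $i$
multiplies $p_a(i)+16y$ by at least $1+1/c\ge2^{1/c}$. Prices never fall, so
after $m$ such bookings
\begin{equation}\label{eq:growth}
p_a(i)\ge16y\,(2^{m/c}-1).
\end{equation}
Every booking qualifies with $y=1/H$. A further claim on $i$ requires
$p_a(i)<4\theta$, hence $2^{m/c}<1+\theta H/4\le\theta H/2$. Thus
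$m+1\le c\log(\theta H)$, which proves (i).

For (ii), let $u_n=w_{nl}-P_n$ if $n$ is booked at $l$, and $u_n=0$ if she is
not booked. A booking raises $\Phi$ by $(P-1)+2\cdot48P\le97P$. Apply the
definition of congestion to the final prices. Each of the resulting offers
cost no more when its user arrived, so \eqref{eq:net} gives
\[
\tfrac14v(\mathcal N')\le\sum_nu_n+97\gamma\sum_{n\text{ booked}}P_n .
\]
The right side is at most $97\gamma$ times the total net value of the
bookings. The expected welfare is at least $\beta$ times that total.
\end{proof}

\subsection{Padded Offers}

Rounding needs room, so users will claim more cells than they require. The
following discrete form of the rising sun lemma is used twice.

\begin{lemma}\label{lem:dil}
For each finite $Z\subset\mathbb Z$ and integer $q\ge2$ there is a set
$Z^{(q)}\supseteq Z$ with $|Z^{(q)}|\le(2q-1)|Z|$ such that every interval
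$I\not\subseteq Z^{(q)}$ satisfies $|I\cap Z^{(q)}|\ge q\,|I\cap Z|$.
\end{lemma}

\begin{proof}
Let each point of $Z$ in turn mark the $q-1$ nearest integers to its right
that are outside $Z$ and not yet marked. Repeat toward the left with a
separate set of marks. Let $Z^{(q)}$ consist of $Z$ and all marked integers.
Take $j\in I\setminus Z^{(q)}$. As $j$ is never marked, each point of
$I\cap Z$ to the left of $j$ has its right marks between itself and $j$. Each
point to the right of $j$ has its left marks between $j$ and itself. These
marks are distinct and lie in $I\setminus Z$.
\end{proof}

\emph{Padded offers} use a cable ledger of constant capacity $MC$ and an
energy ledger of constant capacity $\kmin$. Put $\lambda_n=|W_n|-h_n$. User
$n$ claims $W_n$ on the cable ledger, and any $h_n'$ cells of $W_n$ on the
energy ledger, where
\begin{equation}\label{eq:pad}
h'_n=\min\{3h_n,\ |W_n|-\lfloor\lambda_n/3\rfloor\}.
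\end{equation}
The next lemma is a priced version of a fact from machine minimization: giving
up a constant fraction of each job's laxity costs only a constant factor in
machines \cite{CMS}.

\begin{lemma}\label{lem:pad}
Padded offers have congestion $30\sigma$ on $\mathcal N^*$, and hence on each
of its subsets.
\end{lemma}

\begin{proof}
Consider the users that the optimum assigns to one facility. At most $MC$ of
their windows contain any cell, which settles the cable ledger. Let $p$ be the
energy prices, and let $A_n$ consist of the $h'_n$ cheapest cells of $W_n$.
Fix $y\ge0$ and put $Z=\{i:p(i)>y\}$. We show that
\begin{equation}\label{eq:level}
|A_n\cap Z|\le3z_n(Z^{(3)}).
\end{equation}
If $W_n\subseteq Z^{(3)}$, the right side is $3h_n\ge h'_n$. Otherwise let
$g=|W_n\cap Z|-\lfloor\lambda_n/3\rfloor$. The set $A_n$ omits at least the
$\lfloor\lambda_n/3\rfloor$ most expensive cells of $W_n$, so
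$|A_n\cap Z|\le\max\{g,0\}$. If $g\ge1$, then \eqref{eq:z} and
Lemma~\ref{lem:dil} give
\begin{align*}
z_n(Z^{(3)})&\ge|W_n\cap Z^{(3)}|-\lambda_n\\
&\ge3|W_n\cap Z|-\lambda_n\ge3g-2\ge g .
\end{align*}
This proves \eqref{eq:level}. Summing over $n$ yields
$\sum_n|A_n\cap Z|\le3\cdot2\kmax\cdot5|Z|$. Integrating over $y$ gives
$\sum_np(A_n)\le30\kmax\sum_ip(i)\le30\sigma\sum_i\kmin\,p(i)$.
\end{proof}

\subsection{Admission by Color}

This rule applies when each booking claims its window on a cable ledger of
capacity $MC$, and claims a set $A$ of at least $h_n$ cells on an energy
ledger with capacities $c(i)\le\kappa(i)$. It uses the theorem of Kierstead
and Trotter \cite{KT}: intervals arriving in any order, at most $\omega$ of
which share a point, can be colored online with at most $3\omega-2$ colors so
that intersecting intervals receive different colors.

Fix an integer $\mu\ge3$. By Lemma~\ref{lem:book}(i), the booked windows of a
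facility can be colored online from a palette of $N=\mu\Lambda MC$ colors.
Before the first arrival, give the $MC$ cables distinct colors uniformly at
random. A booking is \emph{drawn} if some cable has its color, and it is then
associated with that cable's EVSE. A cell $i\in A$ is \emph{blocked} for a
drawn booking if, on the energy ledger, it is claimed by at least $k$ earlier
drawn bookings of the same EVSE or by at least $c(i)$ earlier drawn bookings
in total.

A drawn booking is admitted if at least $h_n$ cells of $A$ are unblocked. It
receives $h_n$ of them and the cable of its color. Windows of one color are
disjoint, so the allocation is feasible.

\begin{lemma}\label{lem:color}
A booking is admitted with probability at least $1/(2\mu\Lambda)$ if either
(i) $|A|-h_n\ge\varphi|A|$ and $\mu\ge11/\varphi$ for some $\varphi>0$, or
(ii) $c=\kappa$ and $\mu\ge e(4H)^{1/\nu}$.
\end{lemma}

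\begin{proof}
The booking is drawn with probability $1/(\mu\Lambda)$. Condition on its
cable, and take any set of $g$ cables that includes it. Any $j$ other distinct
colors all fall in this set with probability at most $(g/N)^j$. At most
$\Lambda c(i)\le\Lambda Mk$ bookings claim a cell $i\in A$, and their colors
are distinct because their windows meet. Using $g=C$ and $g=MC$, the cell is
blocked with probability at most
\begin{multline*}
\binom{\Lambda Mk}{k}(\mu\Lambda M)^{-k}
+\binom{\Lambda c(i)}{c(i)}(\mu\Lambda)^{-c(i)}\\
\le(e/\mu)^k+(e/\mu)^{c(i)} .
\end{multline*}
In case (i) this is at most $2e/\mu\le\varphi/2$. By Markov's inequality, more
than $\varphi|A|$ cells are blocked with probability at most $1/2$. In case
(ii), some cell is blocked with probability at most $2H(e/\mu)^\nu\le1/2$.
\end{proof}

\subsection{Admission by Rank}

When a request has almost no slack, a few blocked cells ruin it, and
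Lemma~\ref{lem:color} gives no useful bound for small $\nu$. We now correlate
the draws so that a drawn booking meets few others anywhere in its schedule.

Use padded offers, restricted to facilities where $h_n>|W_n|/3$. Then
$h'_n=|W_n|-\lfloor\lambda_n/3\rfloor$. Define the \emph{core} of a claim
$A\subseteq W$ as
\[
A^\circ=W\setminus(W\setminus A)^{(2)} .
\]
The core of the cable claim is $W_n$. The core of the energy claim has at
least $|W_n|-3\lfloor\lambda_n/3\rfloor\ge h_n$ cells. By
Lemma~\ref{lem:dil}, every interval $I\subseteq W$ satisfies
\begin{equation}\label{eq:core}
I\cap A^\circ\ne\emptyset\quad\Longrightarrow\quad|I\cap A|\ge|I|/2 .
\end{equation}
An \emph{$a$-rival} of a booking is an earlier booking whose core on ledger
$a$ meets its own. The \emph{scale} of a booking is
$x=\lfloor\log|W|\rfloor$. The neighboring prices added in \eqref{eq:update}
and property \eqref{eq:core} together limit the number of rivals.

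\begin{lemma}\label{lem:rival}
Fix a booking with window $W$, price $P$ and scale $x$, and use primes for the
data of its rivals.
\begin{enumerate}
\item[(i)] Let $N_a$ count its $a$-rivals with $x'\le x$ and $P'\ge P/2$. Then
$\sum_aN_a/c_a<1/2$.
\item[(ii)] For each integer $\Gamma\ge1$, at most $36\,c_a\Gamma$ of its
$a$-rivals satisfy $x<x'\le x+\Gamma$ and $2^{-\Gamma}P\le P'\le P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A rival counted by $N_a$ has $|W'|<2|W|$. Choose an interval
$I\subseteq W$ of length $\min\{|W|,|W'|\}\ge|W'|/2$ that contains a common
cell of the two cores. Then $I\subseteq3W'$, and $|I\cap A_a|\ge|W'|/4$ by
\eqref{eq:core}. The rival's update therefore added at least
$4P'/c_a\ge2P/c_a$ to $p_a(A_a)$. Since $\sum_ap_a(A_a)<P$, the claim follows.

(ii) Such a rival has $|W|<|W'|<2^{\Gamma+1}|W|$, and so
\[
P'/|W'|\ge y:=2^{-2\Gamma-1}P/|W| .
\]
Choose an interval $I\subseteq W'$ of length $|W|$ that contains a common cell
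of the cores. Then $I\subseteq3W$, and $|I\cap A'_a|\ge|W|/2$ by
\eqref{eq:core} applied to the rival.

Call a cell \emph{cheap} while its price is at most $4P/|W|$. When the rival
arrived, $p_a(A'_a)<P'\le P$, so fewer than $|W|/4$ cells of $A'_a$ were not
cheap. Hence the rival claimed at least $|W|/4$ cells of $3W$ that were cheap
at that moment.

If a cell is still cheap after $m$ of these rivals have claimed it, then
\eqref{eq:growth} gives $2^{m/c_a}\le1+2^{2\Gamma-1}\le2^{2\Gamma}$. So at
most $2c_a\Gamma+1\le3c_a\Gamma$ of them claim any one cell while it is cheap.
Their number is therefore at most
$3|W|\cdot3c_a\Gamma/(|W|/4)=36\,c_a\Gamma$.
\end{proof}

Fix $\Xi\ge2$ and set
\[
Q=\log(4\theta)+\Xi D,\quad J=\log(6\Xi D),\quad
\delta=\frac{\ln\Xi}{2304\,J}.
\]
Note that $\delta<1/2$. Before the first arrival, sample a slope
$\xi\in[1,\Xi]$ with density $1/(\xi\ln\Xi)$, and an independent offset
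$\zeta$ uniformly from $[-1,Q]$. The \emph{rank} of a booking is
\begin{equation}\label{eq:rank}
\rho=\log P+\xi x\in[0,Q],
\end{equation}
and the booking is \emph{drawn} if $\rho\in[\zeta,\zeta+\delta)$. A shorter
rival of similar rank must have a high price, and there are few of those. A
longer rival has similar rank only for a narrow range of slopes.

Let $X_{\rm c}$ and $X_{\rm e}$ count the drawn rivals of a drawn booking on
the cable and energy ledgers. The booking is admitted if
\begin{equation}\label{eq:test}
X:=\frac{X_{\rm c}}{MC}+\frac{X_{\rm e}}{\kmin}<1 .
\end{equation}
It receives $h_n$ cells of its energy core, at an EVSE that has been assigned
fewer than $C$ of its cable rivals and fewer than $k$ of its energy rivals.

\begin{lemma}\label{lem:rank}
This rule is well defined and feasible, and it admits each booking with
probability at least $\delta/(2Q+2)$.
\end{lemma}

\begin{proof}
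As $\kmin\le Mk$, at most $X_{\rm c}/C+X_{\rm e}/k\le MX<M$ EVSEs are
excluded, so a suitable one exists. Every earlier admitted vehicle at the
facility with an overlapping stay is a cable rival. Every one that uses a
selected cell is an energy rival, and $X_{\rm e}<\kmin$. Hence the cable, EVSE
and facility limits are all preserved.

For every value of $\xi$, the booking is drawn with probability
$\delta/(Q+1)$. Conditioning on this event therefore leaves the distribution
of $\xi$ unchanged. It remains to show that \eqref{eq:test} then holds with
probability at least $1/2$.

A drawn rival with $x'\le x$ has $\log P'>\log P-\delta$. By
Lemma~\ref{lem:rival}(i), such rivals contribute less than $1/2$ to $X$.

Now take a rival with $d=x'-x\ge1$, and put $g=\log(P/P')$. It is drawn only
if
\begin{equation}\label{eq:hit}
|\xi d-g|<\delta .
\end{equation}
We may discard rivals for which no $\xi\in[1,\Xi]$ satisfies \eqref{eq:hit}.
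The others have $1/2<g<\Xi D+1/2$ and $d<g+1/2$. Group them by the number
$\Gamma\in\{1,2,4,\dots\}$ with $\Gamma/2<g\le\Gamma$. There are at most
$1+\log(2\Xi D+1)\le J$ groups. Since $d$ is an integer, $d\le\Gamma$, so by
Lemma~\ref{lem:rival}(ii) a group has at most $36\,c_a\Gamma$ members on
ledger $a$.

The density of $\xi d$ at a point $y$ is at most $1/(y\ln\Xi)$. Under
\eqref{eq:hit} we have $\xi d\ge\max\{1,g-1/2\}\ge g/2>\Gamma/4$. So
\eqref{eq:hit} has probability at most $8\delta/(\Gamma\ln\Xi)$. Summing over
both ledgers and all groups, the expected contribution of these rivals to $X$
is at most
\[
2J\cdot36\cdot\frac{8\delta}{\ln\Xi}=\frac14 .
\]
By Markov's inequality it is below $1/2$ with probability at least $1/2$.
\end{proof}

\subsection{Arbitrary Supply Profiles}

The following offers remove the dependence on $\sigma$. A cell has
\emph{grade} $j$ if $4^j\le\kappa(i)<4^{j+1}$. Write $W^j$, $W^{<j}$ and
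$W^{\ge j}$ for the cells of $W$ with the indicated grades. Each facility
keeps an energy ledger with capacities $\kappa(i)$, and ledgers indexed by $j$
with constant capacities
\[
c_0=1,\quad c_j=4^{j-1}\ \ (1\le j\le\log_4(Mk)),\quad c_\infty=MC .
\]
An offer of grade $j$ claims $W_n$ on ledger $j$. On the energy ledger it
claims any set $A\subseteq W_n^{<j}$ with $|A|=2(h_n-|W_n^{\ge j}|)^+$. If
admitted, the vehicle will use $\min\{h_n,|W_n^{\ge j}|\}$ cells of
$W_n^{\ge j}$ and half of the cells of $A$. There are three procedures. One
offers only grade $\infty$, one only grade $0$, and one all remaining grades.

For $n\in\mathcal N^*$, let $\phi_{nj}=z_n(W_n^j)/|W_n^j|$, read as $0$ if
$W_n^j$ is empty. The grade of this user is the least $j$ with
$\phi_{nj}>1/2$, or $\infty$ if there is none.

\begin{lemma}\label{lem:grade}
Each of the three procedures has congestion $384D$ on the users of
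$\mathcal N^*$ whose grades it offers. Each has a feasible rule that admits
every booking with probability at least $1/(44\Lambda)$.
\end{lemma}

\begin{proof}
\emph{Congestion.} Fix a facility, a cell $i$ and a finite grade $j$. Among
the users assigned there by the optimum, consider those with $i\in W_n$ and
$2^m\le|W_n^j|<2^{m+1}$. Two of their windows cover all the others, so the
union has at most $2^{m+2}$ cells of grade $j$. By \eqref{eq:z}, these users
have $\sum\phi_{nj}\le2^{m+2}\cdot2\cdot4^{j+1}/2^m=32\cdot4^j$. There are at
most $D+1\le3D/2$ values of $m$, so
\begin{equation}\label{eq:avg}
\sum_{n:\,i\in W_n}\phi_{nj}\le48\cdot4^jD .
\end{equation}
Give each user an offer of her own grade. By \eqref{eq:avg}, at most
$96\cdot4^jD\le384Dc_j$ users claim $i$ on ledger $j$. At most $MC$ do so on
ledger $\infty$.

For a user of grade $j\le\infty$, put weight $2\phi_{nj'}\le1$ on each cell of
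$W_n^{j'}$, for all $j'<j$. The total weight is
$2z_n(W_n^{<j})\ge2(h_n-|W_n^{\ge j}|)^+$. Hence a set $A$ of the required
size exists, and the cheapest one costs at most the weighted sum of prices. By
\eqref{eq:avg}, the weights of all users at cell $i$ sum to at most
$96D\kappa(i)$. This proves the congestion bound.

\emph{Admission.} For grade $\infty$, use Lemma~\ref{lem:color}(i) with
$\varphi=1/2$ and $\mu=22$. In the other two procedures, set aside $c_j$
separate cables for each offered grade $j$, using at most $k$ cables of each
EVSE in total. This is possible because $k\le C$, $c_0\le Mk$ and
$\sum_{1\le j<\infty}c_j\le Mk/3$. No EVSE limit can then be exceeded.

Color the windows of each grade separately from a palette of $6\Lambda c_j$
colors. Give that grade's cables distinct random colors, independently across
grades. As before, a booking is drawn if a cable has its color, which happens
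with probability $1/(6\Lambda)$. In the grade $0$ procedure only one vehicle
is present at a time, so every drawn booking can be admitted.

In the remaining procedure, a cell $i$ of grade $j'$ is used without an energy
claim by at most $\sum_{j=1}^{j'}c_j=(4^{j'}-1)/3$ vehicles. Declare it
blocked once it has energy claims from
\[
\kappa(i)-(4^{j'}-1)/3\ \ge\ 2\kappa(i)/3
\]
drawn bookings. Admit a drawn booking if at least half of $A$ is unblocked on
its arrival, and use only unblocked cells of $A$. This is feasible. Given that
a booking is drawn, any other booking that claims $i\in A$ has a different
grade or color, so it is drawn with probability at most $1/(6\Lambda)$. By
Lemma~\ref{lem:book}(i) and Markov's inequality, $i$ is blocked with
probability at most $1/4$. So more than half of $A$ is blocked with
probability at most $1/2$.
\end{proof}

\subsection{Performance Guarantees}

\begin{proposition}\label{prop:main}
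Assume (A1) and (A2). For any number of facilities and any $M_l,C_l,E_l,r_l$,
\textsc{BookAndDraw} can be configured to attain each of the following
competitive ratios, with absolute implied constants:
\begin{enumerate}
\item[(a)] $O\big(\sigma\epsilon^{-1}(\log\theta+\log^{1+\epsilon}H)\big)$,
for any $\epsilon\in(0,1]$;
\item[(b)] $O(\sigma\eta^{-1}\log(\theta H))$, if all requests have a known
slack $\eta>0$ at each of their facilities;
\item[(c)] $O(\log(\theta H)\log H)$;
\item[(d)] $O(H^{1/\nu}\log(\theta H))$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we partition $\mathcal N^*$ among at most three procedures. If
each has congestion at most $\gamma$ on its part and admission probability at
least $\beta$, then Lemma~\ref{lem:book}(ii) and $\OPT\le v(\mathcal N^*)$
give the ratio $3\cdot388\,\gamma/\beta$.

For (b), use padded offers and admission by color. If $h_n'=3h_n$, then
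$h'_n-h_n=2h'_n/3$. Otherwise $h'_n-h_n\ge2\lambda_n/3\ge2\eta h'_n/3$. So
Lemma~\ref{lem:color}(i) applies with $\varphi=2\eta/3$ and
$\mu=\lceil11/\varphi\rceil$. This gives $1/\beta=O(\Lambda/\eta)$, and
$\gamma=30\sigma$ by Lemma~\ref{lem:pad}.

For (a), use two procedures, each with $\gamma=30\sigma$. The first makes
padded offers where $h_n\le|W_n|/3$ and proceeds as in (b) with $\eta=2/3$.
The second makes the other padded offers and admits by rank with
$\Xi=2D^\epsilon$. Then $J/\ln\Xi=O(1/\epsilon)$ and
$Q=O(\log\theta+D^{1+\epsilon})$, so Lemma~\ref{lem:rank} gives the bound.

Part (c) follows from Lemma~\ref{lem:grade}.

For (d), use the cable ledger and an energy ledger with capacities
$\kappa(i)$, on which each user claims exactly $h_n$ cells. The $h_n$ cheapest
cells cost at most $\sum_iz_n(i)p(i)$, so $\gamma=2$ by \eqref{eq:z}. Apply
Lemma~\ref{lem:color}(ii) with $\mu=\lceil e(4H)^{1/\nu}\rceil$.
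\end{proof}

\begin{corollary}\label{cor}
Assume (A1), (A2) and $\sigma=O(1)$. For requests of any size and slack, the
ratio $O(\log(\theta H)\log\log H)$ is attainable. If moreover
$\log\theta\ge\log^{1+\epsilon}H$ for a fixed $\epsilon\in(0,1]$, the ratio
$O(\log\theta)$ is attainable.
\end{corollary}

\begin{proof}
Use part (a), with $\epsilon=1/\log D$ for the first statement.
\end{proof}

Part (d) is a routine rounding bound, included to cover the regime of
\cite{TA}. It gives $O(\log(\theta H))$ for every supply profile once
$\nu\ge\log H$. For comparison, suppose valuations span their range and a user
of least valuation may request $H$ units. Then $U_g/L_g\ge\theta H$ in
\eqref{eq:alpha1}, so $\alpha_1\ge2\ln(2R\theta H)$.

The best offer is found by sorting the cells of a window, so each arrival
takes a number of arithmetic operations polynomial in $H$, the number of
cables and the number of users so far. Admitted users pay less than their
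valuations, rejected users pay nothing, and payments cover the electricity
cost. A user with one acceptable facility cannot gain by misreporting her
valuation, since it only determines whether she is booked at a price that does
not depend on it. We make no further incentive claim.

Paper \cite{TA} also treats uncertain solar generation, with a ratio that
grows with the quotient of the upper and lower forecasts. Parts (a) and (b)
can do without a forecast.

\begin{proposition}\label{prop:solar}
Assume (A1), (A2), $G_l(t)\ge r_l$ and $0\le s_l(t)\le S_l$. Then parts (a)
and (b) of Proposition~\ref{prop:main} hold for a mechanism that knows nothing
about $s_l$, with $\sigma$ replaced by
\[
\sigma'=2\max_l\frac{S_l+\max_tG_l(t)}{\min_tG_l(t)} .
\]
The benchmark still uses the true solar generation.
\end{proposition}

\begin{proof}
Here $b(t)=r$, so the cells do not depend on $s$. The procedures for (a) and
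(b) then involve $s$ only through $\kmin$. Replace it by
$\kmin'=\min\{Mk,\lfloor\min_tG(t)/r\rfloor\}$. Since $1\le\kmin'\le\kmin$,
Lemma~\ref{lem:color}(i) and Lemmas~\ref{lem:rival} and \ref{lem:rank} remain
valid. Since $\kmax/\kmin'\le\sigma'$, the proof of Lemma~\ref{lem:pad} gives
congestion $30\sigma'$.
\end{proof}

For example, $\sigma'\le4$ if the grid limit is constant and at least the
solar rating, as in the multi-facility study of \cite{TA}.

\section{Worst-Case Evaluation}\label{sec:lower}

We assess the guarantees against lower bounds. The constructions are standard
(compare \cite{ABFR,Sun22,Bost}), and we check that they apply to the present
hardware model. Both use one facility, free electricity, and requests
submitted before the first slot. Values are stated in multiples of the least
valuation.

\subsection{Deterministic Mechanisms}

\begin{proposition}
On a facility with $m=MC$ cables, every deterministic mechanism has
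competitive ratio at least $\theta^{1/m}/m$, even if each user requests one
unit of energy.
\end{proposition}

\begin{proof}
Present users with a common stay and values $\theta^{j/m}$ for $j=0,\dots,m$,
and stop at the first rejection. One occurs, since there are only $m$ cables.
If it occurs at $j=0$, the welfare is zero. Otherwise the welfare is at most
$m\theta^{(j-1)/m}$, while $\OPT\ge\theta^{j/m}$.
\end{proof}

Thus no choice of deterministic pricing functions keeps a logarithmic ratio on
fixed hardware.

\subsection{Randomized Mechanisms}

\begin{proposition}
Let $r=1$, let supply be constant, and let the horizon have at least $H$
slots. For any $M,C,E$, every randomized mechanism has competitive ratio at
least $\frac1{16}\log(\theta H)$, even if all requests have slack $1/2$.
\end{proposition}

\begin{proof}
Cells are now slots, and $\kappa$ is exactly the number of vehicles that can
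charge at once. We use two sequences, each divided into phases
$j=0,\dots,F-1$.

In the first, $F=\lfloor\log\theta\rfloor+1$. Phase $j$ has $\kappa$ users of
value $2^j$, each requesting one unit within the first two slots. In the
second, $F=\lfloor\log H\rfloor$. Phase $j$ cuts the first $2^F$ slots into
$2^j$ equal stays. For each stay it has $\kappa$ users of value $1$, each
requesting $2^{F-j-1}$ units.

In both sequences, phase $j$ alone can be served in full and has value
$\kappa2^j$. Let $y_j$ be the expected value that the mechanism admits in
phase $j$. In both cases the energy limit gives $\sum_j2^{-j}y_j\le2\kappa$.
The input may end after any phase, so an $\alpha$-competitive mechanism has
$\sum_{i\le j}y_i\ge\kappa2^j/\alpha$ for all $j$. Multiplying by $2^{-j}$ and
summing gives
\[
F\kappa/\alpha\le2\sum_i2^{-i}y_i\le4\kappa .
\]
Hence $\alpha\ge F/4$. The larger of the two values of $F$ is at least
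$(\log(\theta H)-1)/2\ge\log(\theta H)/4$.
\end{proof}

These instances have $\sigma=1$ and allow any $\nu$. So
Proposition~\ref{prop:main}(b) has optimal order for constant $\sigma$ and
constant $\eta\le1/2$. So do part (d) for $\nu\ge\log H$ and the second
statement of Corollary~\ref{cor}.

\section{Conclusion}

For bounded valuations that are at least twice the peak grid cost,
randomization removes the small-demand assumption from the EVSE reservation
problem against an oblivious adversary. With bounded supply swing, the ratio
has the optimal order $\log(\theta H)$ for requests with constant slack, and
is within a factor $O(\log\log H)$ of that order for all requests. With
unbounded swing it is within a factor $O(\log H)$. We do not know whether
either factor is necessary. Vehicle-specific rate limits and valuations
arbitrarily close to the electricity cost, which \cite{Bost} allows for
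infinitesimal rates, are not covered here.

\begin{thebibliography}{99}
\bibitem{TA} N. Tucker and M. Alizadeh, ``An online admission control
mechanism for electric vehicles at public parking infrastructures,''
arXiv:1905.06468, 2019.
\bibitem{Zhang} X. Zhang, Z. Huang, C. Wu, Z. Li, and F. C. M. Lau, ``Online
auctions in IaaS clouds: Welfare and profit maximization with server costs,''
\emph{IEEE/ACM Trans. Netw.}, 2017.
\bibitem{Tan} X. Tan, B. Sun, A. Leon-Garcia, Y. Wu, and D. H. K. Tsang,
``Mechanism design for online resource allocation: A unified approach,''
arXiv:2004.09640, 2020.
\bibitem{Sang} H. Sang, B. Sun, and X. Tan, ``Beyond a single optimal design:
A dynamical systems characterization of online allocation with convex costs,''
arXiv:2609.22651, 2026.
\bibitem{Sun20} B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, and
D. H. K. Tsang, ``Competitive algorithms for the online multiple knapsack
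problem with application to electric vehicle charging,'' arXiv:2010.00412,
2020.
\bibitem{Sun22} B. Sun, L. Yang, M. Hajiesmaili, A. Wierman, J. C. S. Lui,
D. Towsley, and D. H. K. Tsang, ``The online knapsack problem with
departures,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol. 6, no. 3, 2022.
\bibitem{CWZZ} X. Chen, S. Wang, B. Zhou, and Y. Zhou, ``Online bipartite
matching with reusable capacity under non-stationary rewards,''
arXiv:2608.18130, 2026.
\bibitem{Bost} R. Bostandoost, B. Sun, C. Joe-Wong, and M. Hajiesmaili,
``Near-optimal online algorithms for joint pricing and scheduling in EV
charging networks,'' arXiv:2301.06087, 2023.
\bibitem{BFL} Y. Bartal, A. Fiat, and S. Leonardi, ``Lower bounds for on-line
graph problems with application to on-line circuit and optical routing,''
\emph{SIAM J. Comput.}, 2006.
\bibitem{ABFR} B. Awerbuch, Y. Bartal, A. Fiat, and A. Ros\'en, ``Competitive
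non-preemptive call control,'' in \emph{Proc. SODA}, 1994.
\bibitem{LMPR} S. Leonardi, A. Marchetti-Spaccamela, A. Presciutti, and
A. Ros\'en, ``On-line randomized call control revisited,'' \emph{SIAM J.
Comput.}, 2001.
\bibitem{CMT} S. Chawla, J. B. Miller, and Y. Teng, ``Pricing for online
resource allocation: Intervals and paths,'' arXiv:1708.00043, 2017.
\bibitem{KT} H. A. Kierstead and W. T. Trotter, ``An extremal problem in
recursive combinatorics,'' \emph{Congr. Numer.}, vol. 33, pp. 143--153, 1981.
\bibitem{CEMSS} L. Chen, F. Eberle, N. Megow, K. Schewior, and C. Stein, ``A
general framework for handling commitment in online throughput maximization,''
arXiv:1811.08238, 2018.
\bibitem{Azar} Y. Azar, I. Kalp-Shaltiel, B. Lucier, I. Menache, J. Naor, and
J. Yaniv, ``Truthful online scheduling with commitments,'' arXiv:1507.00773,
2015.
\bibitem{AAP} B. Awerbuch, Y. Azar, and S. Plotkin, ``Throughput-competitive
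on-line routing,'' in \emph{Proc. FOCS}, 1993.
\bibitem{BN} N. Buchbinder and J. Naor, ``Online primal-dual algorithms for
covering and packing,'' \emph{Math. Oper. Res.}, 2009.
\bibitem{CMS} L. Chen, N. Megow, and K. Schewior, ``The power of migration in
online machine minimization,'' in \emph{Proc. SPAA}, 2016.
\end{thebibliography}

\end{document}
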